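\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\title{\textbf{One Rotation Classifies the Minimizers\\ of a Same-State JEPA}\\[2pt]
\large A Simpler Proof and a Ledger of Tools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li described the minimizers of a hard-whitened Joint-Embedding Predictive Architecture (JEPA) with same-state positive pairs. Their spans are the top-$k$ eigenspaces of the pair operator. When views determine the state and there are at least $2k+1$ states, two minimizers can stay at squared distance $2k$ under every rotation. Li obtains the classification by quoting Ky Fan's maximum principle together with its equality case. We prove it directly. A dimension count rotates any encoder so that its $j$-th coordinate is orthogonal to the first $j-1$ eigenfunctions. In this classical basis, the encoder is optimal exactly when each coordinate is an eigenfunction for the corresponding eigenvalue. Gaps, ties and deficient rank are all covered by this one condition. Working coordinate by coordinate also removes singular values from the $2k$ claim, gives the exact worst residual between minimizers, and shortens the proofs of the alignment lower bound and the pairing theorem.
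\end{abstract}

\section{Introduction}\label{sec:intro}

Take a whitened encoder with two coordinates. Turn them until the second is uncorrelated with the leading eigenfunction of the pair operator. The loss has not changed. But across a same-state pair, the first coordinate now has correlation at most $\lambda_1$ and the second at most $\lambda_2$, and only eigenfunctions reach these ceilings. This finds every minimizer, whether or not the eigenvalues are distinct. The same argument works for $k$ coordinates.

The minimizers matter because Balestriero and LeCun \cite{bl} derive a form of the Platonic Representation Hypothesis (PRH) from the assumption that they are unique up to rotation. Li \cite{li} showed that same-state pairs can make this assumption impossible to satisfy. Li's main result has two parts: the degenerate case announced in the title (Lemma~1 and Proposition~1 there), and the classification for an arbitrary observation channel (Theorem~1 there). We prove both in full, using no result of either paper.

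The box lists what is proved. Following Li, L0 marks a population-level proof and L1 a rate that rests on a classical estimate.
\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\footnotesize
\textbf{C1 (L0).} The residual $2k$ follows from Pythagoras, and its maximality from comparing the rotations $I$ and $-I$.\\
\textbf{C2 (L0).} The classification follows from one dimension count and the fact that an average is at most its largest term.\\
\textbf{C3 (L0).} The worst residual between minimizers has an exact formula. With $d_z$ states, views that determine the state, and $k\le d_z-1$, it is $2\min(k,d_z-1-k)$.\\
\textbf{C4 (L0/L1).} The matrix inequalities behind the alignment lower bound and the Procrustes perturbation step can each be replaced by a scalar inequality.
\end{minipage}}
\end{center}

Li's classification is an instance of the equality case of Fan's principle \cite{fan}, so proofs of that case are the ones to compare with. The usual proof optimizes over the diagonal entries of a projection; see \cite{ow} and, recently, \cite[Theorem~1.1]{harm}. Chapman et al.\ \cite[Appendix~C]{chapman} instead use eigenvalue interlacing and a result of Haemers on when it is tight. The closest precedent for our argument is the basis adapted to a chain of eigenspaces in the Hersch--Zwahlen extremal principle, described in \cite{fulton}. An inductive version shows that singular vectors span a best-fit subspace \cite[Chapter~3]{bhk}. We borrow this basis and use it to read off the equality case term by term. In other directions, Xu \cite{xu} studies Gaussian-regularized JEPAs, and Elnashef et al.\ \cite{esw} study how spectral minimizers move when a channel is refined.

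Three questions organize the note. \textbf{(Q1) Why does uniqueness fail?} Rotations cannot change an encoder's span (Section~\ref{sec:q1}). \textbf{(Q2) Which encoders are minimizers?} Those that rotate into a list of leading eigenfunctions (Section~\ref{sec:q2}). \textbf{(Q3) Which other tools can go?} Two trace-norm inequalities and a perturbation theorem (Section~\ref{sec:q3}). Section~\ref{sec:changes} states the extent of the simplification.

\section{Question 1: Why does uniqueness fail?}\label{sec:q1}

This section identifies rotation orbits with subspaces and deduces the claim in Li's title.

\paragraph{Notation.}
The state $Z$ takes $d_z$ values, each with probability $p(z)>0$, and $X$ is an observation of it with law $P_X$. Let $H$ be the space of centered functions in $L^2(P_X)$, with $\langle v,w\rangle=\E[v(X)w(X)]$, and let $1\le k\le\dim H$. All encoders are centered and whitened: $\E f=0$ and $\E ff^\top=I_k$. Thus an \emph{encoder} is an orthonormal list $f=(f_1,\dots,f_k)$ in $H$. Write $V_f$ for its span. The \emph{rotations} $Qf$, $Q\in O(k)$, are exactly the ordered orthonormal bases of $V_f$. The best-rotation residual is
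\[
\Delta(f,g)=\min_{Q\in O(k)}\E\|f-Qg\|^2 .
\]
It does not change when either encoder is rotated.

At the state level $X=Z$, so $\dim H=d_z-1$. A symmetric pair law $\pi$ with marginals $p$ has loss $\E_{(z,z')\sim\pi}\|f(z)-f(z')\|^2$. If $\Pi$ is its matrix and $D=\diag(p)$, its kernel is $K_\pi=D^{-1/2}\Pi D^{-1/2}$ and its Markov operator is $T_\pi=D^{-1}\Pi$.

\begin{proposition}[Li's Lemma~1 and Proposition~1, L0]\label{prop:same}
At the state level, let $\pi=\diag(p)$. Then $K_\pi=T_\pi=I$, and every encoder is a global minimizer. Hence every $k$-dimensional subspace of $H$ is the span of a minimizer, and minimizers are unique up to rotation if and only if $k=d_z-1$. Always $\Delta(f,g)\le2k$. If $d_z-1\ge2k$, some minimizers $f,g$ satisfy $\E\|f-Qg\|^2=2k$ for all $Q\in O(k)$.
\end{proposition}
\begin{proof}
We have $\Pi=D$, and the loss vanishes because $z=z'$. Orbits correspond to $k$-dimensional subspaces of $H$, and there is only one exactly when $k=\dim H$. The residuals at $Q=I$ and $Q=-I$ sum to $4k$, so $\Delta\le2k$. If $\dim H\ge2k$, take $V_f\perp V_g$. For every $Q$ and $j$, the unit vectors $f_j$ and $(Qg)_j$ are then perpendicular, so their squared distance is $2$.
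\end{proof}

In words: the loss accepts every span, and no rotation leaves its span. The first failure is at $d_z=3$, $k=1$.

\section{Question 2: Which encoders are minimizers?}\label{sec:q2}

This section treats an arbitrary observation channel, including lossy ones. It contains the main argument.

\subsection{The loss is a sum over coordinates}
Under the same-state law $P_s$, the views $X,X'$ are conditionally independent given $Z$ and have the same conditional law. Put $A\varphi=\E[\varphi(Z)\mid X]$, so that $A^*v=\E[v(X)\mid Z]$, and let $T=AA^*$ on $H$. This is Li's $T_s$. For $v\in H$, the mean of $v(X)v(X')$ is $\E[(A^*v)^2]=\langle v,Tv\rangle$ under $P_s$, and is $0$ under $P_X\otimes P_X$. For $0\le\varepsilon\le1$, pairs drawn from $\varepsilon P_s+(1-\varepsilon)P_X\otimes P_X$ therefore give
\begin{equation}\label{eq:loss}
L_\varepsilon(f):=\E\|f(X)-f(X')\|^2=2k-2\varepsilon\sum_{j=1}^k\langle f_j,Tf_j\rangle .
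\end{equation}
Rotations preserve distances, so they preserve $L_\varepsilon$.

The operator $T$ is positive semidefinite and has finite rank. List its eigenvalues with multiplicity as $\lambda_1\ge\lambda_2\ge\cdots\ge0$, with orthonormal eigenfunctions $u_1,u_2,\dots$. If $\dim H=k$, set $\lambda_{k+1}=-\infty$. Let $a<k$ be the number of eigenvalues exceeding $\lambda_k$, and put
\[
E_>=\operatorname{span}(u_1,\dots,u_a),\qquad E_{=}=\ker(T-\lambda_kI).
\]

\subsection{One rotation separates the coordinates}
\begin{theorem}[Li's Theorem~1 with its converse, L0]\label{thm:main}
For $\varepsilon>0$, an encoder $f$ is a global minimizer of $L_\varepsilon$ if and only if it has a rotation $g$ with
\begin{equation}\label{eq:normal}
Tg_j=\lambda_jg_j\qquad(j=1,\dots,k).
\end{equation}
Equivalently, $V_f=E_>\oplus W$ for a $(k-a)$-dimensional subspace $W$ of $E_{=}$, and every such $W$ occurs. In particular:
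\begin{enumerate}
\item[(i)] If $\lambda_k>\lambda_{k+1}$, the span is unique and the minimizers form one rotation orbit.
\item[(ii)] If $\rank T<k$, then $\lambda_1+\dots+\lambda_k$ is the sum of all positive eigenvalues, $E_>$ is the positive eigenspace, and $W$ is an arbitrary $(k-\rank T)$-dimensional subspace of $\ker T$.
\end{enumerate}
For $\varepsilon=0$, every encoder has loss $2k$.
\end{theorem}
\begin{proof}
Let $\varepsilon>0$ and let $f$ be any encoder. For $j=k,k-1,\dots,1$ in turn, choose a unit vector $g_j\in V_f$ orthogonal to
\[
u_1,\dots,u_{j-1},\ g_{j+1},\dots,g_k .
\]
This is possible because it imposes $k-1$ linear conditions on a space of dimension $k$. The list $g$ is a rotation of $f$.

Being orthogonal to $u_1,\dots,u_{j-1}$, the vector $g_j$ has components only in eigenspaces with eigenvalue at most $\lambda_j$. The number $\langle g_j,Tg_j\rangle$ is the average of these eigenvalues, weighted by the squared norms of the components. So it is at most $\lambda_j$, with equality exactly when $Tg_j=\lambda_jg_j$. By \eqref{eq:loss},
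\[
L_\varepsilon(f)=L_\varepsilon(g)\ge2k-2\varepsilon(\lambda_1+\dots+\lambda_k),
\]
and equality forces \eqref{eq:normal}. Conversely, every encoder satisfying \eqref{eq:normal} attains this bound, and $(u_1,\dots,u_k)$ is one. This proves the criterion.

The other assertions restate it. Under \eqref{eq:normal}, the first $a$ coordinates form a basis of $E_>$ and the rest lie in $E_{=}$. Conversely, $u_1,\dots,u_a$ followed by an orthonormal basis of any $W$ satisfies \eqref{eq:normal}. In (i), $\dim E_{=}=k-a$, so $W=E_{=}$. Item (ii) is the case $\lambda_k=0$. The claim for $\varepsilon=0$ is \eqref{eq:loss}.
\end{proof}

In words: the loss leaves the basis free, and we spend that freedom to give each coordinate its own ceiling.

\begin{remark}[Scope, L0]
Item (ii) contains Li's assertion that no kernel direction is identified. If $\dim H>k$, then $\dim\ker T>\dim W$, so $W$ can be chosen orthogonal to any given kernel vector. The boundary $\dim H=k$, where every encoder spans $H$, is the only exception. Finiteness of the world was used only to diagonalize $T$, so the proof holds unchanged whenever $T$ is compact.
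\end{remark}

\subsection{How far apart can two minimizers be?}
The classification also measures the failure of uniqueness. The proofs of this and the remaining statements are in Appendix~\ref{app:proofs}; nothing above depends on them.

\begin{proposition}[Worst residual, L0]\label{prop:diam}
Let $\varepsilon>0$ and $b=\dim(E_>\oplus E_{=})$, possibly infinite. The maximum of $\Delta(f,g)$ over global minimizers $f,g$ is $2\min(k-a,\,b-k)$.
\end{proposition}

If $X$ determines $Z$, then $T$ is the projection onto centered state functions. For $k\le d_z-1$ we get $a=0$ and $b=d_z-1$, so the worst residual is $2\min(k,d_z-1-k)$. With $60$ states it is $16$ at $k=8$, $38$ at $k=40$, and $0$ at $k=59$. Li's condition $d_z-1\ge2k$ is thus necessary as well as sufficient for the value $2k$.

\section{Question 3: Which other tools can go?}\label{sec:q3}

This section applies the same method, choosing coordinates before estimating, to Li's two other quantitative statements.

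\subsection{The alignment lower bound}
Let $C_f=\operatorname{Cov}(\E[f(X)\mid Z])$ and $\rho(f)=\tr(C_f^{1/2})/k$. The next bound is Theorem~3 of \cite{bl}, the result that survives Li's objection.

\begin{proposition}[L0]\label{prop:lower}
If $f$ and $g$ encode two observations that are conditionally independent given $Z$, then $\Delta(f,g)\ge2k\bigl(1-\min\{\rho(f),\rho(g)\}\bigr)$.
\end{proposition}

Once $C_f$ is diagonal, this is Cauchy--Schwarz in each coordinate. State encoders have $\rho=1$, so the pair in Proposition~\ref{prop:same} has lower bound $0$ and residual $2k$, as Li observed.

\subsection{The pairing theorem}
Let $y_i=Qx_i+e_i\in\R^k$ for $i\le m$, with $Q\in O(k)$. A \emph{Procrustes estimate} $\hat R$ minimizes $\sum_i\|y_i-Rx_i\|^2$ over $R\in O(k)$. Put $S=\frac1m\sum_ix_ix_i^\top$ and $N=\frac1m\sum_ie_ix_i^\top$.

\begin{theorem}[Li's Theorem~2, L0/L1]\label{thm:pairs}
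Suppose first that all $e_i=0$ and that the $x_i$ span $r$ dimensions. In an orthonormal basis beginning with that span, the Procrustes estimates form the set $Q(I_r\oplus O(k-r))$. For arbitrary $e_i$, every Procrustes estimate satisfies
\begin{equation}\label{eq:polar}
\lambda_{\min}(S)\,\|\hat R-Q\|_\op\le2\|N\|_\op .
\end{equation}
Now let the $x_i$ be iid with $\E x_ix_i^\top=I_k$. Let the $e_i$ be iid, centered, independent of the $x_i$, with covariance $\sigma^2I_k$, $\sigma>0$. Suppose $x_i$ and $e_i/\sigma$ have sub-Gaussian norms at most a fixed $K$. There is $c_0=c_0(K)$ such that $\|\hat R-Q\|_\op=O_P(\sigma\sqrt{k/m})$ as $m\to\infty$ with $m\ge c_0k$.
\end{theorem}

The noiseless solution set has dimension $(k-r)(k-r-1)/2$. It is one point at $r=k$, and two points differing by a reflection at $r=k-1$. In the noisy regime, $m\gtrsim k\sigma^2/\tau^2$ gives error $\tau$.

\subsection{The ledger}
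Table~\ref{tab:ledger} sets each tool in Li's proofs beside its replacement.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.2\linewidth}>{\raggedright\arraybackslash}p{0.37\linewidth}>{\raggedright\arraybackslash}p{0.35\linewidth}@{}}
\toprule
Result & Tool in \cite{li} & Replacement \\
\midrule
Residual $2k$ & trace expansion; singular values of the cross-covariance & Pythagoras; $Q=\pm I$ \\
Classification & Fan's principle and its equality case, both quoted & $k-1$ equations in $k$ unknowns; an average \\
Lower bound & covariance factorization; Schatten--H\"older; von Neumann's inequality & diagonal $C_f$; Cauchy--Schwarz \\
Pairing rate & polar-factor perturbation theorem; two concentration bounds & triangle inequality in $\mathbb C$; one concentration bound \\
\bottomrule
\end{tabular}
\caption{The ledger of tools. Beyond basic linear algebra, the only result we quote is the concentration bound in the last row.}\label{tab:ledger}
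\end{table}

\section{What changes for the same-state argument}\label{sec:changes}

\textbf{What is simpler.} To make Li's classification self-contained by the usual route, one passes to the projection $P$ onto $V_f$ and recomputes $\tr(PT)$ in an eigenbasis. One shows that the weights $\|Pu_i\|^2$ lie in $[0,1]$ and sum to $k$, solves the resulting linear program by splitting the spectrum at $\lambda_k$, and converts the extremal weights back into subspace inclusions. The interlacing route needs a second diagonalization and a lemma on tight interlacing. Our proof has no constraint coupling the weights of different coordinates and no second operator. It adds $k$ one-vector inequalities, and their equality conditions are already the conclusion \eqref{eq:normal}.

\textbf{Two limits.} Li's proof of the degenerate case was already short, and the saving in Proposition~\ref{prop:same} is correspondingly small. Soft regularizers, and Li's propositions on noise symmetries and permutations, are not treated here.

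\textbf{Sources.} Proposition~\ref{prop:diam} sharpens Li's example; the other results are reproofs of statements in \cite{li,bl}. The adapted basis is classical \cite{fulton,bhk}, and the averaging step is Rayleigh's principle. We claim no new extremal principle. Bounds of the type \eqref{eq:polar} are known \cite{rcli}, the polar form of the Procrustes solution is classical \cite{schoenemann}, and the eigenvalues of a polar factor were studied by Horn and Steinberg \cite{hs}.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Worst residual (Proposition~\ref{prop:diam})}
Put $s=\min(k-a,b-k)$. By Theorem~\ref{thm:main}, the spans of two minimizers contain $E_>$ and lie in a common space of dimension $b$. Their intersection therefore has dimension at least $\max(a,2k-b)=k-s$. Rotate both encoders so that their first $k-s$ coordinates agree. Change the signs of the other $g_j$ so that $\langle f_j,g_j\rangle\ge0$. Each of these $s$ coordinates contributes at most $2$, so $\Delta(f,g)\le2s$.

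For equality, choose orthonormal $w_1,\dots,w_s\in E_{=}$ orthogonal to $u_1,\dots,u_k$, which is possible since $s\le b-k$. Take $f=(u_1,\dots,u_k)$ and $g=(u_1,\dots,u_{k-s},w_1,\dots,w_s)$. Both satisfy \eqref{eq:normal}, since $k-s\ge a$. The last $s$ coordinates of $f$ are orthogonal to $V_g$, so each contributes $2$ to $\E\|f-Qg\|^2$ for every $Q$.\qed

\subsection{Lower bound (Proposition~\ref{prop:lower})}
Rotate $f$ so that $C_f=\diag(c_1,\dots,c_k)$. This changes neither $\rho(f)$ nor $\Delta(f,g)$. For any rotation $h$ of $g$, conditional independence and Cauchy--Schwarz give
\[
\E[f_jh_j]=\E\bigl[\E[f_j\mid Z]\,h_j\bigr]\le\sqrt{c_j}.
\]
Hence $\E\|f-h\|^2\ge2k-2\sum_j\sqrt{c_j}=2k(1-\rho(f))$. The same holds with $f$ and $g$ exchanged.\qed

\subsection{Pairing (Theorem~\ref{thm:pairs})}
\emph{Exact pairs.} The minimum is zero. A matrix $R\in O(k)$ attains it exactly when $Q^\top R$ fixes every $x_i$, that is, when $Q^\top R\in I_r\oplus O(k-r)$.

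\emph{Deterministic bound.} Multiplying $y_i$, $e_i$ and $\hat R$ by $Q^\top$ preserves both sides of \eqref{eq:polar}, so assume $Q=I$. Then $\hat R$ maximizes $\tr(R^\top M)$, where $M=S+N$. In a singular value decomposition $M=\sum_j\gamma_j\alpha_j\beta_j^\top$, this trace is $\sum_j\gamma_j\,\alpha_j^\top R\beta_j$. It is maximal exactly when $R\beta_j=\alpha_j$ whenever $\gamma_j>0$. Thus
\[
\hat RB=S+N,\qquad B=\sum_j\gamma_j\beta_j\beta_j^\top\succeq0 .
\]
Since $\hat R$ is unitarily diagonalizable, there is a unit vector $v\in\mathbb C^k$ with $v^*\hat R=\omega v^*$, $|\omega|=1$ and $|\omega-1|=\|\hat R-I\|_\op$. Put $h=v^*Bv\ge0$, $s=v^*Sv\ge\lambda_{\min}(S)\ge0$ and $\nu=v^*Nv$. Then $\omega h=s+\nu$, and taking moduli gives $|h-s|\le|\nu|$. Therefore
\[
s|\omega-1|\le|\omega s-\omega h|+|\omega h-s|\le2|\nu|\le2\|N\|_\op ,
\]
which proves \eqref{eq:polar}.

\emph{Rate.} We use the following estimate \cite[Theorem~5.39 and Remark~5.40]{vershynin}. Let $\xi_1,\dots,\xi_m\in\R^n$ be independent and sub-Gaussian, with $\E\xi_i\xi_i^\top=I_n$. For every $t\ge0$, with probability at least $1-2e^{-ct^2}$,
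\[
\Bigl\|\frac1m\sum_i\xi_i\xi_i^\top-I_n\Bigr\|_\op\le\max(\delta,\delta^2),\qquad\delta=\frac{C\sqrt n+t}{\sqrt m},
\]
where $c,C>0$ depend only on a bound for the sub-Gaussian norms.

Apply it to $\xi_i=(x_i,e_i/\sigma)\in\R^{2k}$. Both $S-I_k$ and $N/\sigma$ are blocks of the matrix on the left. If $m\ge32C^2k$ and $t\le\sqrt m/4$, then $\delta\le1/2$. On the stated event, $\lambda_{\min}(S)\ge1/2$ and $\|N\|_\op\le\sigma\delta$. Now \eqref{eq:polar} gives
\[
\|\hat R-Q\|_\op\le4\sigma\,\frac{C\sqrt{2k}+t}{\sqrt m}.
\]
Taking $t$ to be a large constant proves the rate.\qed

\end{document}
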